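# Multiplier Rules for Nonsmooth Continuous-Time Multiobjective Problems via Variations of Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove pointwise Karush-Kuhn-Tucker conditions for Lipschitz continuous-time multiobjective problems under a new regularity condition. It allows a violated constraint to be repaired at another instant, provided the objectives grow at most linearly in passing to that instant. The multipliers are integrable if the repair is uniform and the objectives have bounded variation in time. For objectives Lipschitz in time, we characterize the bounded measurable functions $b$ for which the rule holds under all Lipschitz constraints $\gamma(x(t))\le b(t)$. We also find the sharp time modulus of the objectives for $C^1$ and $C^{1,\alpha}$ constraints that admit such a repair.

*Key words:* Continuous-time programming, multiobjective optimization, generalized gradients, constraint qualifications.

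## 1 Introduction

We study the problem

$$\left.\begin{aligned}&\text{Minimize}\quad \phi(x)=\Big(\int_0^T f_1(t,x(t))dt,\dots,\int_0^T f_p(t,x(t))dt\Big)\\ &\text{subject to}\quad g_i(t,x(t))\le 0\ \text{ a.e. in }[0,T],\quad i\in I=\{1,\dots,m\},\quad x\in X.\end{aligned}\right\}\quad(VCNP)$$

The set $X$ is open in $L^n_\infty[0,T]$, and the data are measurable in $t$ and locally Lipschitz in $x$. Put $J=\{1,\dots,p\}$ and, for a feasible $\bar x$, $I(t)=\{i:g_i(t,\bar x(t))=0\}$. We say that $\bar x$ satisfies (KKT) if there are $\mu\in\mathbb R^p_+$ with $\sum_j\mu_j=1$ and a measurable $\lambda:[0,T]\to\mathbb R^m_+$ such that, a.e.,

$$0\in\sum_{j\in J}\mu_j\partial_xf_j(t,\bar x(t))+\sum_{i\in I}\lambda_i(t)\partial_xg_i(t,\bar x(t)),\qquad \lambda_i(t)=0\ \text{ for } i\notin I(t).\tag{KKT}$$

Continuous-time programming goes back to Bellman [6]. Batista dos Santos, Brandão, Osuna-Gómez and Rojas-Medar [5] extended the nonsmooth scalar theory of [8] to (VCNP). Their Karush-Kuhn-Tucker theorem [5, Theorem 3.6] assumes that some $h\in L_\infty^n[0,T]$ satisfies

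$$g_i^0(t,\bar x(t);h(t))<0,\quad i\in I(t),\quad\text{a.e. in }[0,T].\tag{1}$$

At a local weak efficient solution it gives $\mu\ge0$, $\mu\neq0$, and bounded $\tilde\lambda_i\ge0$, vanishing where $i\notin I(t)$, such that

$$0\in\int_0^T\Big[\sum_{j\in J}\mu_j\partial_xf_j(t,\bar x(t))+\sum_{i\in I}\tilde\lambda_i(t)\partial_xg_i(t,\bar x(t))\Big]dt.\tag{2}$$

The proof uses a transposition theorem of Zalmai [24], which was later found to be incorrect (see [3], [13]).

Since then, do Monte and de Oliveira have treated smooth scalar problems under full rank, Mangasarian-Fromovitz and constant rank conditions [14]-[16]. Smooth vector problems are studied in [13] and nonsmooth convex ones in [21]. Recently, asymptotic KKT conditions were obtained in [17], and AKKT-regularity was shown in [18] to be the weakest qualification that turns them into exact ones. In these works regularity comes from varying $x$ at a fixed time.

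Our aim is to show that time may be varied too, although it is not a decision variable. For $\tau\in\{-1,0,1\}$ and $h\in\mathbb R^n$ let

$$D\psi(t;\tau,h)=\limsup_{y\to\bar x(t),\ \sigma\downarrow0}\frac{\psi(t+\tau\sigma,y+\sigma h)-\psi(t,y)}{\sigma}.$$

We replace (1) by the requirement that, for almost every $t$, some $(\tau,h)$ satisfies

$$Dg_i(t;\tau,h)<0\ \ (i\in I(t)),\qquad Dg_i(t;\tau,h)<\infty\ \ (i\notin I(t)),\qquad Df_j(t;\tau,h)<\infty\ \ (j\in J).\tag{3}$$

Condition (1) gives (3) with $\tau=0$, and (3) is in turn a special case of the *chain condition* of Section 3. The results are as follows.

- Under the chain condition, a local weak efficient solution satisfies (KKT) as well as (2) (Theorem 3.7). This weakens the hypothesis of [5, Theorem 3.6] and strengthens its conclusion.
- If the constraints can be repaired uniformly and the objectives have bounded variation in time, then $\lambda$ is integrable (Theorem 3.8). This covers $\gamma_i(x(t))\le b_i(t)$ with *arbitrary* locally Lipschitz $\gamma_i$, when the $b_i$ increase at a rate bounded away from zero.
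- For constraints of this separated form and locally Lipschitz objectives, the chain condition identifies exactly the bounded measurable $b$ for which (KKT) always holds (Theorem 4.1).
- Already for $\gamma(x(t))\le t$ with $\gamma\in C^1$, the Lipschitz time modulus of the objectives cannot be replaced by any $\omega$ with $\omega(\sigma)/\sigma\to\infty$. For $\gamma\in C^{1,\alpha}$, the modulus $o(\sigma^{1/(1+\alpha)})$ suffices and $O(\sigma^{1/(1+\alpha)})$ does not (Theorems 3.10 and 4.2).

The chain condition involves the objectives, and we do not claim that it follows from AKKT-regularity. It does apply where that condition fails, and even where Guignard's condition fails at every instant (see the remark after Theorem 4.2).

Several ideas are borrowed. Pointwise minimization through Lyapunov's theorem is classical [2]. Clarke [10] derived calmness at almost every right-hand side from the differentiability of a monotone value function; see [9] for the link with exact penalties. We use this mechanism along the given solution, without perturbing the problem. For finite-dimensional differentiable definable programs, the role of increasing right-hand sides appears in Bolte, Hochart and Pauwels [7]. Our counterexamples use the width functions of Alberti, Csörnyei and Preiss [1] and critical arcs of Whitney's type [23].

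Section 2 collects the tools. Section 3 contains the necessary conditions and Section 4 proves their sharpness. Sufficiency is discussed in Section 5.

## 2 Preliminaries

**Assumptions and Notation.** We write $B(a,r)$ for the closed Euclidean ball. A set is *null* if its Lebesgue outer measure is zero. Sets are not assumed measurable unless we say so.

Let $V\subset\mathbb R^n$ be an open set containing almost all values of each $x\in X$. The functions $f_j,g_i:[0,T]\times V\to\mathbb R$ satisfy:

(H1) For $x\in X$, $f_j(\cdot,x(\cdot))$ is integrable and $g_i(\cdot,x(\cdot))$ is measurable.

(H2) Each point of $V$ has a neighbourhood on which all $f_j(t,\cdot)$ and $g_i(t,\cdot)$ are Lipschitz, with a constant independent of $t$.

Let $\mathbb F$ be the feasible set of (VCNP), and put

$$G(t,y)=\max\{0,g_1(t,y),\dots,g_m(t,y)\},\qquad S(t)=\{y\in V:G(t,y)=0\}.$$

The essential range $K$ of any $\bar x\in X$ is a compact subset of $V$. Indeed, for $a\in K$ we can replace $\bar x$ by $a$ on the set where $|\bar x-a|$ is small, which has positive measure, without leaving $X$. We always choose a representative of $\bar x$ with values in $K$.

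A point $\bar x\in\mathbb F$ is *weak efficient* if no $x\in\mathbb F$ has $\phi_j(x)<\phi_j(\bar x)$ for all $j$. It is *local weak efficient* if no such $x$ exists in some $L_\infty$-neighbourhood of $\bar x$. It is *properly efficient* [12] if there is $M>0$ with the following property: whenever $x\in\mathbb F$ and $\phi_l(x)<\phi_l(\bar x)$, some $j$ satisfies $\phi_l(\bar x)-\phi_l(x)\le M(\phi_j(x)-\phi_j(\bar x))$.

**Generalized Gradients.** For locally Lipschitz $\psi$, the Clarke gradient $\partial\psi(y)$ is the nonempty compact convex set whose support function is the generalized derivative $\psi^0(y;\cdot)$. It contains $0$ at a local minimizer. The gradient of a sum lies in the sum of the gradients. The gradient of a finite maximum lies in the convex hull of the gradients of the active functions. See [11, Chapter 2]. The symbols $f_j^0$, $g_i^0$ and $\partial_x$ refer to the second variable, with $t$ fixed.

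**Selections and Integrals.** The integral of a multifunction is the set of integrals of its integrable selections.

**Theorem 2.1** (Lyapunov; see [2]). *If $\psi:[0,T]\to\mathbb R^p$ is integrable, then $\{\int_A\psi\,dt: A\text{ measurable}\}$ is convex.*

**Theorem 2.2** ([19, Theorems 14.36 and 14.37]). *Let $C\subset\mathbb R^d$ be compact. Let $\psi_0,\psi_1,\dots$ be countably many real functions on $[0,T]\times C$, measurable in $t$ and continuous in $u$. If $P(t)=\{u\in C:\psi_l(t,u)\le0,\ l\ge1\}$ is nonempty a.e., then some measurable function minimizes $\psi_0(t,\cdot)$ over $P(t)$ a.e.*

**Extensions and Embeddings.** These two results are used only in Section 4.

**Theorem 2.3** (Whitney [22]; see also [20, Chapter VI]). *Let $A\subset\mathbb R^d$ be compact, and let $\psi:A\to\mathbb R$ satisfy $|\psi(y)-\psi(y')|=o(|y-y'|)$ uniformly on $A$. Then $\psi$ has a compactly supported $C^1$ extension whose gradient vanishes on $A$. If $|\psi(y)-\psi(y')|\le C|y-y'|^{1+\alpha}$ with $0<\alpha\le1$, the gradient can be taken $\alpha$-Hölder.*

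**Theorem 2.4** (Assouad [4]). *For $0<\beta<1$ there are $d$, $C$ and $z:[0,1]\to\mathbb R^d$ with $C^{-1}|t-s|^\beta\le|z(t)-z(s)|\le C|t-s|^\beta$.*

## 3 Necessary Conditions

Fix $\bar x\in\mathbb F$. For $t,s\in[0,T]$, $\sigma>0$ and $\kappa\ge1$, consider the following properties, in which $y$ ranges over $V\cap B(\bar x(t),1/\kappa)$.

- $R_\kappa(t,s;\sigma)$: whenever $\kappa G(t,y)<\sigma$, there is $y'\in S(s)$ with $|y'-y|\le\kappa\sigma$.
- $O_\kappa(t,s;\sigma)$: $f_j(s,y)\le f_j(t,y)+\kappa\sigma$ for all $y$ and all $j\in J$.

The first says that a small violation at time $t$ can be repaired at time $s$. The second bounds the cost of changing the time.

**Definition 3.1** A *chain* in $E\subset[0,T]$ is a map $\vartheta:\Theta\to E$, defined on a non-null set $\Theta\subset\mathbb R$, such that for some $\kappa$ both $R_\kappa$ and $O_\kappa$ hold at $(\vartheta(\theta),\vartheta(\theta');\theta'-\theta)$ whenever $\theta,\theta'\in\Theta$ and $0<\theta'-\theta\le1/\kappa$. The *chain condition* holds at $\bar x$ if every measurable subset of $[0,T]$ of positive measure contains a chain.

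For $\tau\in\{-1,0,1\}$, a time $t$ is *$(\tau,\kappa)$-regular* if $R_\kappa(t,t+\tau\sigma;\sigma)$ holds for all $\sigma\in(0,1/\kappa]$ with $t+\tau\sigma\in[0,T]$.

All these properties persist when $\kappa$ is increased. Regularity with $\tau=0$ is the usual local error bound for $S(t)$. In that case a constant map is a chain, and nothing is required of the objectives.

**Proposition 3.2** *Let $E\subset(0,T)$ be a non-null set of times at which $\bar x(t)\in S(t)$ and (3) holds for some $(\tau,h)$ depending on $t$. Then $E$ contains a chain. In particular, (1) implies the chain condition.*

**PROOF.** Let $t\in E$. By (3) there is $c>0$ such that, for $y$ near $\bar x(t)$ and small $\sigma>0$,

$$g_i(t+\tau\sigma,y+\sigma h)\le\max\{0,\ g_i(t,y)-c\sigma\},\qquad i\in I.\tag{4}$$

Here the left side is negative for $i\notin I(t)$. Thus $y+\sigma h\in S(t+\tau\sigma)$ when $G(t,y)<c\sigma$. By (3) and (H2), also $f_j(t+\tau\sigma,y)\le f_j(t,y)+C\sigma$. Hence, for some integer $\kappa$, both $R_\kappa$ and $O_\kappa$ hold at $(t,t+\tau\sigma;\sigma)$ for $0<\sigma\le1/\kappa$.

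The pair $(\tau,\kappa)$ is constant on a non-null set $E'\subset E$. If $\tau=0$, any constant map $[0,1]\to E'$ is a chain. Otherwise take $\Theta=\tau E'$ and $\vartheta(\theta)=\tau\theta$. ■

The next lemma is the classical reduction to a pointwise problem. What matters below is that $\mu$ does not depend on time.

**Lemma 3.3** *Let $\bar x$ be a local weak efficient solution. There are $\mu\in\mathbb R_+^p$ with $\sum_j\mu_j=1$, numbers $r\in(0,1]$ and $k>0$, and a set $T_0\subset(0,T)$ of full measure with the following properties. The compact set $W=K+B(0,r)$ lies in $V$, and all $f_j(t,\cdot)$, $g_i(t,\cdot)$ are $k$-Lipschitz on each ball $B(a,r)$, $a\in K$. Writing*

$$F=\sum_{j\in J}\mu_jf_j,\qquad H(t)=F(t,\bar x(t)),$$

*we have, for $t\in T_0$, that $\bar x(t)\in S(t)$ and*

$$F(t,y)\ge H(t)\quad\text{for all } y\in S(t)\cap B(\bar x(t),r).\tag{5}$$

**PROOF.** Choose $r$ so small that $W\subset V$ and that every measurable $x$ with $|x-\bar x|\le r$ a.e. lies in $X$ and in the neighbourhood of efficiency. The constant $k$ exists by (H2), the compactness of $W$ and the convexity of balls.

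Let $\mathcal D=\{x\in\mathbb F:|x-\bar x|\le r\text{ a.e.}\}$. If $x,x'\in\mathcal D$ and $A$ is measurable, the function equal to $x$ on $A$ and to $x'$ elsewhere lies in $\mathcal D$. Theorem 2.1, applied to $(f_j(t,x(t))-f_j(t,x'(t)))_{j\in J}$, shows that $\phi(\mathcal D)$ is convex. This set is disjoint from $\phi(\bar x)-\operatorname{int}\mathbb R^p_+$. Separation gives a normalized $\mu\ge0$ such that $\bar x$ minimizes $\mu\cdot\phi$ on $\mathcal D$.

Theorem 2.2, in the variable $u=y-\bar x(t)$, gives $x^*\in\mathcal D$ such that $x^*(t)$ minimizes $F(t,\cdot)$ on $S(t)\cap B(\bar x(t),r)$ a.e. The function $F(t,x^*(t))-H(t)$ is nonpositive and has nonnegative integral. It therefore vanishes a.e., which is (5). ■

We keep this notation for the rest of the section.

**Lemma 3.4** *Let $\kappa\ge4/r$ and $0<\sigma\le\kappa^{-2}$. Let $t,s\in T_0$ satisfy $|\bar x(t)-\bar x(s)|\le r/4$ and $R_\kappa(t,s;\sigma)$. Then*

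$$H(s)\le F(s,y)+k\kappa\sigma\quad\text{whenever } |y-\bar x(t)|\le1/\kappa,\ \ \kappa G(t,y)<\sigma.\tag{6}$$

*In particular, if $t\in T_0$ is $(0,\kappa)$-regular, then $\bar x(t)$ is a local minimizer of $F(t,\cdot)+k\kappa^2G(t,\cdot)$.*

**PROOF.** Take $y'$ from $R_\kappa$. Both $y$ and $y'$ lie within $\kappa\sigma+1/\kappa+r/4<r$ of $\bar x(s)$. By (5) at time $s$, $H(s)\le F(s,y')\le F(s,y)+k\kappa\sigma$. For the last assertion take $s=t$ and let $\sigma\downarrow\kappa G(t,y)$. ■

The main step converts a repair at another time into an exact penalty at the original time.

**Lemma 3.5** *Let $\Theta\subset\mathbb R$ be bounded, and let $\vartheta:\Theta\to T_0$ be such that $H\circ\vartheta$ is bounded. Let $\kappa\ge4/r$, and let $w:\mathbb R\to\mathbb R$ be nondecreasing. Suppose that for all $\theta,\theta'\in\Theta$ with $0<\theta'-\theta\le1/\kappa$, the times $t=\vartheta(\theta)$ and $s=\vartheta(\theta')$ satisfy $R_\kappa(t,s;\theta'-\theta)$ and*

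$$F(s,y)\le F(t,y)+w(\theta')-w(\theta),\qquad y\in B(\bar x(t),1/\kappa).\tag{7}$$

*Then there is an integrable $M:\mathbb R\to[0,\infty)$ such that, for almost every $\theta\in\Theta$ and $t=\vartheta(\theta)$, the point $\bar x(t)$ is a local minimizer of $F(t,\cdot)+M(\theta)G(t,\cdot)$.*

**PROOF.** Split $\Theta$ into finitely many sets of diameter at most $\kappa^{-2}$ whose images under $\bar x\circ\vartheta$ have diameter at most $r/4$. It suffices to treat one such set, since the resulting functions $M$ can be added. We call this set $\Theta$ again, and define on it

$$u(\theta)=w(\theta)+k\kappa\theta-H(\vartheta(\theta)).$$

Let $\theta<\theta'$ belong to $\Theta$, and put $t=\vartheta(\theta)$. Combining (6) and (7) gives

$$F(t,y)-H(t)\ge-\big(u(\theta')-u(\theta)\big)\quad\text{if } |y-\bar x(t)|\le1/\kappa,\ \ \kappa G(t,y)<\theta'-\theta.\tag{8}$$

The choice $y=\bar x(t)$ shows that $u$ is nondecreasing. Since $u$ is bounded, it extends to a bounded nondecreasing function on $\mathbb R$. The derivative $u'$ of this extension exists a.e. and is integrable.

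Almost every $\theta\in\Theta$ is both a point of differentiability of $u$ and a density point of the closure of $\Theta$. Fix such a $\theta$. For every small $\delta>0$, the open interval $(\theta+\delta,\theta+2\delta)$ meets that closure, so it contains some $\theta'\in\Theta$. Moreover,

$$u(\theta')-u(\theta)\le2\delta\,(u'(\theta)+1).$$

If $y$ is near $\bar x(t)$ and $G(t,y)>0$, use this with $\delta=\kappa G(t,y)$. Then (8) yields

$$F(t,y)+2\kappa(u'(\theta)+1)G(t,y)\ge H(t).$$

If $G(t,y)=0$, the same inequality follows from (5). Take $M=2\kappa(u'+1)$ on a bounded interval containing $\Theta$, wherever $u'$ exists, and $M=0$ elsewhere. ■

We can now prove a Fritz John rule that restricts the set of abnormal times. It needs no qualification.

**Theorem 3.6** (Fritz John) *Let $\bar x$ be a local weak efficient solution of (VCNP). There are $\mu\in\mathbb R^p_+$ with $\sum_j\mu_j=1$ and measurable functions $\lambda_0:[0,T]\to\{0,1\}$ and $\lambda:[0,T]\to\mathbb R^m_+$ such that, a.e.,*

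$$0\in\lambda_0(t)\sum_{j\in J}\mu_j\partial_xf_j(t,\bar x(t))+\sum_{i\in I}\lambda_i(t)\partial_xg_i(t,\bar x(t)),\tag{9}$$

$$(\lambda_0(t),\lambda(t))\ne0,\qquad\lambda_i(t)=0\ \text{ for } i\notin I(t).\tag{10}$$

*Moreover, the set $Z=\{t:\lambda_0(t)=0\}$ contains no chain.*

**PROOF.** For $t\in T_0$, let $P(t)$ be the set of $(\nu_0,\dots,\nu_m)$ in the unit simplex such that $\nu_ig_i(t,\bar x(t))=0$ for $i\in I$ and

$$\nu_0\sum_{j\in J}\mu_jf_j^0(t,\bar x(t);h)+\sum_{i\in I}\nu_ig_i^0(t,\bar x(t);h)\ge0\quad\text{for all }h\in\mathbb Q^n.$$

In terms of support functions, this last condition is inclusion (9) with coefficients $\nu_i$.

By (5), $\bar x(t)$ is a local minimizer of $\max\{F(t,\cdot)-H(t),g_1(t,\cdot),\dots,g_m(t,\cdot)\}$. The maximum and sum rules give $P(t)\ne\emptyset$. The generalized derivatives are measurable in $t$, because their defining upper limits can be taken over rational displacements from $\bar x(t)$ and rational step lengths.

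Theorem 2.2 provides a measurable $\nu(t)\in P(t)$ with $\nu_0(t)$ maximal. After changing $\nu$ on a null set, this holds for every $t\in T_0$. Put $(\lambda_0,\lambda)=\nu/\nu_0$ where $\nu_0>0$ and $(\lambda_0,\lambda)=\nu$ where $\nu_0=0$. Outside $T_0$ put $(\lambda_0,\lambda)=(1,0)$. Then (9) and (10) hold, and $Z\subset T_0$.

For $t\in T_0$ and $M\ge0$ we claim that

$$\bar x(t)\text{ locally minimizes }F(t,\cdot)+MG(t,\cdot)\ \Longrightarrow\ \lambda_0(t)=1\ \text{ and }\ \sum_{i\in I}\lambda_i(t)\le M.\tag{11}$$

Indeed, the sum and maximum rules give nonnegative coefficients $(1,\lambda')$ satisfying (9) and (10) at $t$, with $\sum_i\lambda_i'\le M$. Normalizing them shows that $\nu_0(t)\ge1/(1+M)$, which proves (11).

Suppose that $\vartheta:\Theta\to Z$ is a chain. We may take $\kappa\ge4/r$ and pass to a bounded non-null subset of $\Theta$ on which $H\circ\vartheta$ is bounded. Lemma 3.5 applies with $w(\theta)=\kappa\theta$. By (11), $\lambda_0(\vartheta(\theta))=1$ for some $\theta$, a contradiction. ■

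The following is our main result.

**Theorem 3.7** (Karush-Kuhn-Tucker) *Let $\bar x$ be a local weak efficient solution of (VCNP) at which the chain condition holds. This is the case if (3) can be satisfied at almost every $t$. Then:*

*(a) $\bar x$ satisfies (KKT).*

*(b) Inclusion (2) holds with the same $\mu$ and some $\tilde\lambda\in L^m_\infty[0,T]$, $\tilde\lambda\ge0$, such that $\tilde\lambda_i(t)=0$ for $i\notin I(t)$.*

*(c) If $\bar x$ is properly efficient, all $\mu_j$ can be taken positive.*

**PROOF.** (a) The measurable set $Z$ of Theorem 3.6 contains no chain, so it is null.

(b) By (KKT) and Theorem 2.2, applied to support inequalities in rational directions, there is a measurable $\xi$ such that, a.e.,

$$\xi(t)\in\sum_{j\in J}\mu_j\partial_xf_j(t,\bar x(t)),\qquad-\xi(t)\in\sum_{i\in I}\lambda_i(t)\partial_xg_i(t,\bar x(t)).$$

In particular $|\xi|\le k$. Let $A_N=\{t:|\lambda(t)|\le N\}$. The subspaces $L_N=\{\int_{A_N}\rho\xi\,dt:\rho\in L_\infty\}$ of $\mathbb R^n$ increase with $N$, so they equal a fixed subspace $L$ for $N\ge N_0$.

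The vectors $e_N=\int_{[0,T]\setminus A_N}\xi\,dt$ are limits of elements of $L$, hence lie in $L$, and $e_N\to0$. The map $\rho\mapsto\int_{A_{N_0}}\rho\xi\,dt$ has a continuous linear right inverse on the finite-dimensional space $L$. For large $N$ there is therefore $\rho_0$, vanishing off $A_{N_0}$, with $|\rho_0|\le1$ and $\int_0^T\rho_0\xi\,dt=e_N$.

Put $\rho=\mathbf 1_{A_N}+\rho_0\ge0$ and $\tilde\lambda=\rho\lambda$. Then $\tilde\lambda$ is bounded, and $\xi-\rho\xi$ is a selection of the integrand in (2) with integral zero.

(c) Let $M$ be the constant of proper efficiency, and put $\varepsilon=1/(pM)$. We claim that $\bar x$ is weak efficient for the integrands $f_j+\varepsilon\sum_lf_l$. Otherwise some $x\in\mathbb F$ gives a vector $d=\phi(x)-\phi(\bar x)$ with $d_j+\varepsilon\sum_ld_l<0$ for all $j$. Then $a=-\min_ld_l>0$, and $d_j<\varepsilon pa=a/M$ for all $j$. This contradicts proper efficiency.

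Chains remain chains for the new integrands. Part (a) and the sum rule give the inclusion in (KKT) with positive weights $\mu_j+\varepsilon$. Divide all multipliers by $1+p\varepsilon$. ■

**Remark:** The proof of (b) uses only (KKT). If $Z$ has positive measure, then (2) holds with $\mu=0$ and $\tilde\lambda=\mathbf 1_Z\lambda$. So we also recover the integrated Fritz John rule [5, Theorem 3.3], with multipliers not identically zero, without using [24].

We say that the objectives have *bounded variation in time* if, for each compact $W\subset V$, there is a nondecreasing $v:[0,T]\to\mathbb R$ with

$$|f_j(s,y)-f_j(t,y)|\le v(s)-v(t),\qquad t<s,\ y\in W,\ j\in J.$$

**Theorem 3.8** *Let $\bar x$ be a local weak efficient solution of (VCNP), and let the objectives have bounded variation in time. Suppose there is $\kappa$ such that almost every $t$ is $(\tau,\kappa)$-regular for some $\tau=\tau(t)$. Then (KKT) holds with $\lambda\in L^m_1[0,T]$.*

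**PROOF.** Take the multipliers constructed in Theorem 3.6, and assume $\kappa\ge4/r$. Let $E_\tau$ be the set of $(\tau,\kappa)$-regular times in $T_0$. On $E_0$, Lemma 3.4 and (11) give $\lambda_0=1$ and $\sum_i\lambda_i\le k\kappa^2$.

Choose $v$ for the set $W$ of Lemma 3.3, and extend it by constants to $\mathbb R$. The function $H$ is bounded, since $|H|\le\max_W|F(0,\cdot)|+v(T)-v(0)$. For $\tau=\pm1$, apply Lemma 3.5 with

$$\Theta=\tau E_\tau,\qquad\vartheta(\theta)=\tau\theta,\qquad w(\theta)=\tau v(\tau\theta).$$

By (11), $\lambda_0(t)=1$ and $\sum_i\lambda_i(t)\le M_\tau(\tau t)$ a.e. in $E_\tau$, where $M_\tau$ is integrable. Thus the measurable function $\lambda$ has an integrable majorant. ■

**Corollary 3.9** *Let the objectives have bounded variation in time. Every local weak efficient solution satisfies (KKT) with integrable $\lambda$ in each of the following cases.*

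*(a) $g_i(t,x)=\gamma_i(x)-b_i(t)$, where the $\gamma_i$ are locally Lipschitz and, for some $c>0$, $b_i(s)-b_i(t)\ge c(s-t)$ for all $t<s$ and $i\in I$.*

*(b) The $g_i$ are locally Lipschitz in $(t,x)$ on an open set containing $[0,T]\times V$. Whenever $t\in[0,T]$ and $y\in S(t)$, the convex hull of the joint gradients $\partial g_i(t,y)\subset\mathbb R^{1+n}$ of the active constraints does not contain $0$.*

**PROOF.** In case (a), every time is $(1,\max\{1,1/c\})$-regular, with $y'=y$.

In case (b), consider a point of the compact set $\{(t,y)\in[0,T]\times K:y\in S(t)\}$. Separation gives a direction $(\tau,h)$ in which the joint Clarke derivatives of the active constraints are negative. We rescale it so that $\tau\in\{-1,0,1\}$. There are then $c,\delta>0$ such that (4) holds for all $(t,y)$ within $2\delta$ of the point and all $0<\sigma\le\delta$. Finitely many of the corresponding open $\delta$-balls cover the compact set. Any $\kappa\ge1$ exceeding the associated numbers $1/c$, $1/\delta$ and $|h|$ satisfies the hypothesis of Theorem 3.8. ■

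Smoother constraints allow rougher objectives.

**Theorem 3.10** *Let $0<\alpha\le1$ and $\beta=1/(1+\alpha)$, and let $\bar x$ be a local weak efficient solution of (VCNP). Suppose that for almost every $t$ there are $\tau$ and $\kappa$ such that:*

*(i) $t$ is $(\tau,\kappa)$-regular;*

*(ii) $f_j(t+\tau\sigma,y)\le f_j(t,y)+o(\sigma^\beta)$ as $\sigma\downarrow0$, uniformly for $y$ near $\bar x(t)$ and $j\in J$;*

*(iii) $g_i(t,\cdot)$ is of class $C^{1,\alpha}$ near $\bar x(t)$ for $i\in I(t)$.*

*Then $\bar x$ satisfies (KKT).*

**PROOF.** We show that the set $Z$ constructed in Theorem 3.6 is null. Let $t\in Z$ satisfy (i)-(iii), with $\kappa\ge4/r$. By Lemma 3.4 and (11), $\tau\ne0$.

Since $\nu_0(t)=0$ is maximal, the compact convex set $\sum_j\mu_j\partial_xf_j(t,\bar x(t))$ is disjoint from the convex cone generated by the vectors $-\nabla_xg_i(t,\bar x(t))$, $i\in I(t)$. This cone is finitely generated, hence closed. Strict separation gives $d$ with

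$$\sum_{j\in J}\mu_jf_j^0(t,\bar x(t);d)<0,\qquad\nabla_xg_i(t,\bar x(t))\cdot d\le0\quad(i\in I(t)).$$

So there are $c_1,c_2>0$ such that, for small $\eta>0$, the point $y=\bar x(t)+\eta d$ satisfies

$$F(t,y)\le H(t)-c_1\eta,\qquad G(t,y)\le c_2\eta^{1+\alpha}.$$

Take $\eta=(\sigma/(2\kappa c_2))^\beta$. By (ii), and because $\beta<1$, there is an integer $N\ge\kappa^2$ such that for $0<\sigma\le1/N$,

$$|y-\bar x(t)|\le1/\kappa,\qquad\kappa G(t,y)<\sigma,\qquad F(t+\tau\sigma,y)+k\kappa\sigma\le H(t)-\sigma^\beta/N.\tag{12}$$

Up to a null set, $Z$ is a countable union of sets $E$ on which $\tau$ and $N$ are constant and $H$ is bounded, with $\operatorname{diam}E\le1/N$ and $\operatorname{diam}\bar x(E)\le r/4$. Any two distinct points of such a set can be written as $t$ and $s=t+\tau\sigma$. Then (6) and (12) give

$$|H(s)-H(t)|\ge|s-t|^\beta/N.$$

Divide a bounded interval containing $H(E)$ into $l$ equal parts. Their preimages cover $E$ by $l$ sets of diameter $O(l^{-1-\alpha})$. Letting $l\to\infty$ shows that $E$ is null. ■

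## 4 Sharpness of the Necessary Conditions

Let $b:[0,T]\to\mathbb R^m$ be bounded and measurable. A *problem with resources $b$* is an instance of (VCNP), with any $n$ and $p$, in which $g_i(t,x)=\gamma_i(x)-b_i(t)$, the $\gamma_i$ are locally Lipschitz on $V$, and the $f_j$ are locally Lipschitz on $[0,T]\times V$. A *rising curve* is a Lipschitz map $c=(c_0,\dots,c_m)$ from a compact interval into $\mathbb R^{1+m}$ with $c_i'\ge1$ a.e. for $i\in I$.

**Theorem 4.1** *The following are equivalent.*

*(i) For every measurable $E\subset[0,T]$ of positive measure there is a rising curve $c$ such that the set $\Theta=\{\theta:c(\theta)\in\operatorname{graph}(b|_E)\}$ is non-null.*

*(ii) In every problem with resources $b$, the chain condition holds at every feasible point.*

*(iii) In every problem with resources $b$, every local weak efficient solution satisfies (KKT).*

*If $b$ is differentiable a.e., they are also equivalent to:*

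*(iv) For almost every $t$, the numbers $b_1'(t),\dots,b_m'(t)$ are all positive or all negative.*

**PROOF.** Under (i), the map $\vartheta=c_0|_\Theta$ is a chain in $E$. Indeed, $b_i(\vartheta(\theta'))-b_i(\vartheta(\theta))\ge\theta'-\theta$ for $\theta<\theta'$, so $R_\kappa$ holds with $y'=y$. Property $O_\kappa$ holds for large $\kappa$, because $c_0$ is Lipschitz and the $f_j$ are Lipschitz on compact subsets of $[0,T]\times V$. Thus (i) implies (ii). By Theorem 3.7, (ii) implies (iii).

Suppose now that (i) fails for a set $E$. By Lusin's theorem we may assume that $E$ and $A=\operatorname{graph}(b|_E)$ are compact. We construct a problem violating (iii). The first two steps adapt the width construction of [1].

*Step 1.* Put $e=(0,1,\dots,1)$ and, for $0<\varepsilon\le1/3$,

$$C_\varepsilon=\{d\in\mathbb R^{1+m}:|d_0|\le1/\varepsilon,\ 1\le d_i\le1/\varepsilon\ (i\in I)\}.$$

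An *$\varepsilon$-curve* is a Lipschitz curve on a compact interval with derivative in $C_\varepsilon$ a.e. We claim that some open set $U\supset A$ satisfies $\operatorname{meas}c^{-1}(U)\le\varepsilon$ for all $\varepsilon$-curves $c$.

Otherwise there are $\varepsilon$-curves $c^N$ with $\operatorname{meas}(c^N)^{-1}(U_N)>\varepsilon$, where $U_N$ is the open $1/N$-neighbourhood of $A$. Extend them in both directions with velocity $e$, and shift the parameter so that $c^N(0)\in U_1$. Since $(c_1^N)'\ge1$, the preimages of $U_1$ lie in $[-\ell,\ell]$, where $\ell=\operatorname{diam}U_1$. A subsequence converges uniformly on this interval, and the limit $c$ is an $\varepsilon$-curve because $C_\varepsilon$ is compact and convex.

For fixed $N_0$ and large $N$ in the subsequence, $(c^N)^{-1}(U_N)\subset c^{-1}(U_{N_0})$. Letting $N_0\to\infty$ gives $\operatorname{meas}c^{-1}(A)\ge\varepsilon$. As $c$ is rising, this contradicts the choice of $E$.

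*Step 2.* With this $U$, define

$$w_\varepsilon(z)=\sup\{\operatorname{meas}c^{-1}(U)-a:\ a\ge0,\ c\text{ an $\varepsilon$-curve ending at }z+ae\}.$$

Then $0\le w_\varepsilon\le\varepsilon$, and for $\sigma\ge0$ and $d\in C_\varepsilon$,

$$w_\varepsilon(z+\sigma d)\ge w_\varepsilon(z),\qquad w_\varepsilon(z+\sigma e)\le w_\varepsilon(z)+\sigma.\tag{13}$$

The first inequality follows by appending a segment to $c$, and the second by replacing $a$ with $a+\sigma$.

The second is an equality if the segment $[z,z+\sigma e]$ lies in $U$. To see this, take a competitor $(c,a)$ for $z$. If $a\ge\sigma$, use $(c,a-\sigma)$ for $z+\sigma e$. If $a<\sigma$, prolong $c$ along the segment to $z+\sigma e$ and replace $a$ by $0$. In both cases the value increases by $\sigma$.

Let $e_0,\dots,e_m$ be the standard basis. Three consequences of (13) will be used.

- Since $2e+[-1,1]^{1+m}\subset C_\varepsilon$, the function $w_\varepsilon$ is Lipschitz.
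- Since $e\pm e_0/\varepsilon\in C_\varepsilon$, it is $\varepsilon$-Lipschitz in $z_0$.
- Since $e+(1/\varepsilon-1)e_i\in C_\varepsilon$, we have $w_\varepsilon(z+\sigma e_i)\ge w_\varepsilon(z)-2\varepsilon\sigma$ for $i\in I$.

Set

$$\Psi(z)=\sum_{l\ge1}w_{3^{-l}}(z)+2\sum_{i\in I}z_i.$$

This function is continuous, $1$-Lipschitz in $z_0$, and increasing in each $z_i$, $i\in I$. It is nondecreasing along directions in $C_{1/3}$, and its difference quotients along $e$ are at least $1$. For every $N$, each point of $A$ has a neighbourhood in which these quotients are at least $N$.

*Step 3.* For $x=(z,u)\in\mathbb R^{1+m}\times\mathbb R$, let $q(x)$ be the unique number with $\Psi(z+q(x)e)=u$. The function $q$ is $1$-Lipschitz in $u$. If $|z'-z|_\infty\le\sigma$, then $z'-z+2\sigma e\in\sigma C_{1/3}$, so $q(z',u)\le q(z,u)+2\sigma$. Hence $q$ is Lipschitz. Take $p=1$, $X=L_\infty^{m+2}[0,T]$ and

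$$\gamma_i(x)=z_i+q(x),\qquad f(t,x)=|z_0-t|-u.$$

If $\gamma(x)\le b(t)$, then

$$u=\Psi(z_0,\gamma(x))\le\Psi(t,b(t))+|z_0-t|.$$

Therefore $\bar x(t)=(t,b(t),\Psi(t,b(t)))$, at which $q=0$, is a global solution.

Let $t\in E$. For every $N$, the function $q$ is $1/N$-Lipschitz in $u$ near $\bar x(t)$. So all elements of $\partial\gamma_i(\bar x(t))$ have last coordinate $0$. All elements of $\partial_xf(t,\bar x(t))$ have last coordinate $-1$. Thus (KKT) fails on $E$, and (iii) implies (i).

Finally, let $b$ be differentiable a.e. Condition (iv) gives (3) with $h=0$ and $\tau=\operatorname{sign}b_1'(t)$, so it implies (ii). Conversely, suppose that (i) holds and that the set $E$ where $b'$ exists but violates (iv) has positive measure. Take $c$ and $\Theta$ from (i). Choose an accumulation point $\theta\in\Theta$ of $\Theta$ at which $c$ is differentiable. Differentiating along $\Theta$ gives

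$$b_i'(c_0(\theta))\,c_0'(\theta)=c_i'(\theta)\ge1,\qquad i\in I.$$

This contradicts $c_0(\theta)\in E$. ■

For the remaining examples we use the scalar problem

$$\text{Minimize }\int_0^1f(t,x(t))dt\quad\text{subject to }\ \gamma(x(t))\le t\ \text{ a.e.},\quad x\in L^n_\infty[0,1].\tag{14}$$

Here every time is $(1,1)$-regular, whatever $\gamma$ and $\bar x$ are.

**Theorem 4.2** *In each of the following cases there is a problem (14), with $f$ convex and uniformly Lipschitz in $x$, that has a global solution at which the inclusion in (KKT) cannot be satisfied for any $t$.*

*(a) Given $0<\alpha\le1$: $\gamma\in C^{1,\alpha}$ and $|f(t,x)-f(s,x)|\le C|t-s|^{1/(1+\alpha)}$.*

*(b) Given a nondecreasing $\omega:(0,1]\to(0,\infty)$ with $\omega(\sigma)/\sigma\to\infty$ as $\sigma\downarrow0$: $\gamma$ and $f(t,\cdot)$ are $C^1$, and $|f(t,x)-f(s,x)|\le C\omega(|t-s|)$ for $t\ne s$.*

**PROOF.** In both cases $x=(y,u)\in\mathbb R^d\times\mathbb R$ and $\bar x(t)=(z(t),0)$ for a continuous curve $z$. We arrange that

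- $\gamma(\bar x(t))=t$ and $\nabla\gamma(\bar x(t))=0$;
- $f(t,\cdot)\ge0=f(t,\bar x(t))$ on $S(t)$, and $\partial f/\partial u\equiv-1$.

These properties make $\bar x$ optimal and exclude the inclusion in (KKT).

(a) Take $z$ from Theorem 2.4 with $\beta=1/(1+\alpha)$. Theorem 2.3 gives $\gamma_0\in C^{1,\alpha}$ with $\gamma_0(z(t))=t$ and $\nabla\gamma_0(z(t))=0$. For some $M$ we then have $|\gamma_0(y)-t|\le(M|y-z(t)|)^{1+\alpha}$ for all $y$ and $t$. Put

$$\gamma(y,u)=\gamma_0(y)+|u|^{1+\alpha},\qquad f(t,y,u)=M|y-z(t)|-u.$$

On $S(t)$ we have $|u|\le M|y-z(t)|$, as required.

(b) Let $a_l=10^l$ for $l\ge1$. Choose $\delta_l\in(0,1]$ such that $\omega(\sigma)\ge2^la_l\sigma$ for $\sigma\le\delta_l$. Starting from $N_0=1$, choose $N_l$ so large that $r_l=a_l/N_l$ satisfies

$$2r_l\le2^{-l}\omega(\delta_l),\qquad r_l\le2^{-l}/N_{l-1}.$$

Put $z_l(t)=r_l(\cos N_lt,\sin N_lt)$ and

$$z(t)=\Big(t,\ \sum_{l\text{ even}}z_l(t),\ \sum_{l\text{ odd}}z_l(t)\Big)\in\mathbb R^5.$$

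Write $\sigma=|t-s|$. We have $|z_l(t)-z_l(s)|\le\min\{a_l\sigma,2r_l\}\le2^{-l}\omega(\sigma)$. Since $\sigma/\omega(\sigma)$ is bounded, $|z(t)-z(s)|\le C\omega(\sigma)$.

Suppose that $1/N_{l+1}<\sigma\le1/N_l$ with $l\ge1$. The increment of $z_l$ is at least $a_l\sigma/2$. The earlier terms contribute at most $a_l\sigma/9$ in total. The later terms of the same parity contribute at most $1/N_{l+1}\le a_l\sigma/10$. Hence $|z(t)-z(s)|\ge a_l\sigma/4$.

It follows that $|t-s|=o(|z(t)-z(s)|)$ uniformly. Theorem 2.3 gives a compactly supported $\gamma_0\in C^1$ with $\gamma_0(z(t))=t$ and $\nabla\gamma_0(z(t))=0$.

The gradient of $\gamma_0$ has a bounded concave modulus of continuity. We write it as $M\chi^3$, where $\chi:[0,\infty)\to[0,1]$ is continuous, concave and nondecreasing, and vanishes only at $0$. Let $\psi(\rho)=2\int_0^\rho\chi$. This function is convex, strictly increasing, $2$-Lipschitz and $C^1$, with $\psi'(0)=0$. Concavity of $\chi$ gives $\psi(\rho)\ge\rho\chi(\rho)$ and

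$$\psi(\psi(\rho))\ge\rho\chi(\rho)\,\chi(\rho\chi(\rho))\ge\rho\chi(\rho)^3.$$

Put

$$\gamma(y,u)=\gamma_0(y)+M\psi(|u|),\qquad f(t,y,u)=\psi(|y-z(t)|)-u.$$

If $(y,u)\in S(t)$ and $\rho=|y-z(t)|$, then

$$M\psi(|u|)\le t-\gamma_0(y)\le M\rho\chi(\rho)^3\le M\psi(\psi(\rho)).$$

So $|u|\le\psi(\rho)$, and $f\ge0$ on $S(t)$. The time modulus of $f$ follows from that of $z$. ■

**Remark:** In (b), the tangent cone to $S(t)$ at $\bar x(t)$ lies in $\{u=0\}$, while the linearized cone is the whole space. Thus Guignard's condition fails at every $t$. More generally, $(\gamma,\bar x)$ violates every qualification that guarantees (KKT) for all objectives continuous in $t$ and $C^1$ and Lipschitz in $x$. By [18, Theorem 3.1] this includes AKKT-regularity. Nevertheless, Corollary 3.9 applies to this constraint for every vector objective of bounded variation in time.

The integrability in Theorem 3.8 cannot be improved, even for convex problems.

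**Proposition 4.3** *Let $\ell:(0,1]\to[1,\infty)$ be nonincreasing and integrable. There is a convex Lipschitz $\gamma:\mathbb R\to\mathbb R$ such that (14), with $f(t,x)=-x$, has a solution whose only multiplier is $\lambda=\ell$ a.e.*

**PROOF.** Let $\bar x(t)=\int_0^t\ell$. Let $\gamma$ be the inverse of $\bar x$ on $[0,\bar x(1)]$, extended with slope $0$ to the left and slope $1$ to the right. Then $\gamma$ is convex and Lipschitz, and $\bar x$ is optimal. At every continuity point $t\in(0,1)$ of $\ell$ we have $\partial\gamma(\bar x(t))=\{1/\ell(t)\}$, so $\lambda(t)=\ell(t)$. ■

**Remark:** For $\ell(t)=t^{-1/2}$, condition (1) holds with $h=-1$. The variational inequality of [5, Lemma 3.4] forces $\lambda=\mu\ell$, which has no nontrivial bounded solution. So that lemma is false as stated, and the bounded multipliers of Theorem 3.7(b) cannot in general be used in the pointwise rule.

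## 5 Sufficient Conditions

Unbounded multipliers cause no loss in the converse direction. The invexity argument of [5, Theorems 4.2 and 4.3] can be carried out at each instant before integrating.

**Theorem 5.1** *Let $\bar x\in\mathbb F$. Suppose that for almost every $t$ and every $y\in S(t)$ there is $\eta\in\mathbb R^n$ such that*

$$\psi(t,y)-\psi(t,\bar x(t))\ge\psi^0(t,\bar x(t);\eta)$$

*for $\psi=f_j$, $j\in J$, and for $\psi=g_i$, $i\in I(t)$. If (KKT) holds, then $\bar x$ is weak efficient. If it holds with all $\mu_j>0$, then $\bar x$ is properly efficient. Under the chain condition, both converses hold.*

**PROOF.** For such $t$, $y$ and $\eta$, we have $g_i^0(t,\bar x(t);\eta)\le g_i(t,y)\le0$ when $i\in I(t)$. Hence (KKT) gives

$$\sum_{j\in J}\mu_j\big(f_j(t,y)-f_j(t,\bar x(t))\big)\ge\sum_{j\in J}\mu_jf_j^0(t,\bar x(t);\eta)\ge-\sum_{i\in I(t)}\lambda_i(t)g_i^0(t,\bar x(t);\eta)\ge0.$$

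Take $y=x(t)$ with $x\in\mathbb F$ and integrate the left side. This shows that $\bar x$ minimizes $\mu\cdot\phi$ on $\mathbb F$, so it is weak efficient. A minimizer of a positively weighted sum is properly efficient [12, Theorem 1]. The converses are Theorem 3.7(a) and (c). ■
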